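# The Relaxation Gap in Robust Hypothesis Testing Cannot Be Closed

Claude

*Autonomous unpublished manuscript*

## Abstract

For two convex uncertainty sets and a batch of i.i.d. observations, convex optimization yields a test whose risk is at most twice the square root of the minimax risk. We show that the remaining gap cannot be closed efficiently. It is NP-hard to approximate the minimax risk, or to attain it, within an absolute constant. This holds for explicit polytopes of distributions, and for intersections of three Euclidean Wasserstein balls around empirical distributions. Unless factoring has polynomial-size circuits, tests within that constant need not have polynomial-size circuits at all. Unconditionally, exponentially many least favorable distributions can be necessary, where the Huber–Strassen theory needs one pair. All three results follow from an embedding of nonconvex testing problems in convex ones. For one Wasserstein ball per hypothesis on the real line, three observations already make the minimax risk NP-hard to compute to inverse-polynomial accuracy.

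## 1 Introduction

A robust test decides between two hypotheses when the distribution under each is only known to lie in an uncertainty set. The benchmark is the minimax test, and the model solution is Huber's [18]. For contamination neighborhoods, and more generally for 2-alternating capacities [19], there is one pair of *least favorable distributions* (LFDs) whose likelihood ratio test is minimax for every number of observations.

Many uncertainty sets in current use are convex but do not come from capacities. The standard tool for them is a convex relaxation of the 0–1 loss. If the minimax risk on a batch of observations is $R$, the exponential relaxation gives a test with risk at most $2\sqrt{R(1-R)}$ [20, 5, 14]. Gao, Xie, Xie and Xu [12] brought this approach to Wasserstein balls around empirical distributions. They singled out the computation of robust detectors and LFDs as a central obstacle, and introduced tighter relaxations to reduce the gap.

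For one observation the gap has since been closed [27]. For a batch it has not, although there was reason for hope. With convex sets, a hardest pair gives the exact answer for one observation and the exact error exponent for many [6]. A tighter relaxation, or a mixture of a few LFDs, might plausibly come arbitrarily close in between.

We show that convexity is not enough. There is an absolute constant $c>0$ for which the obstruction takes three forms.

- *Computation.* It is NP-hard to compute the minimax risk within $c$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient procedure attains it within $c$, even with a factor $1+c$ more observations.
- *Representation.* Unlimited offline computation does not help. If tests within $c$ of minimax always had polynomial-size circuits, so would factoring.
- *Structure.* With no complexity assumption, a prior within $c$ of least favorable can require exponentially many atoms.

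The proof has to overcome two difficulties. (i) Known hard testing problems have nonconvex hypotheses, and taking convex hulls destroys them, because the adversary can then average. (ii) The risk of a pair of distributions depends only on the law of their likelihood ratio. This one-dimensional object is too coarse to reward each of many variables for being Boolean, by a constant total margin. We therefore reward only a bounded number of variables. We then let the two hypotheses take turns passing integrality on to larger and larger sets of variables.

Section 3 states the hardness results (Theorems 1–4). Section 4 gives the embedding (Theorem 5) and its realization by Wasserstein balls (Proposition 1). Proofs are in Appendix A.

## 2 Problem Set-up and Related Work

We observe $m$ independent draws from a distribution $P$ on $\mathbb R^d$ and test

$$H_1: P\in\mathcal P_1\qquad\text{against}\qquad H_2: P\in\mathcal P_2 .$$

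A *test* $T$ is a possibly randomized map from the batch to $\{1,2\}$. Its *risk* is the larger of its two worst-case error probabilities. The minimax risk is

$$R_m=R_m(\mathcal P_1,\mathcal P_2):=\inf_T\ \max_{k=1,2}\ \sup_{P\in\mathcal P_k}P^{\otimes m}\{T\ne k\}. \tag{1}$$

Let $\mathcal W$ be the Wasserstein metric of order 1 for the Euclidean norm. A *$K$-source instance* consists of $m$, radii $\theta_1,\theta_2>0$, and empirical distributions $Q_{k,1},\dots,Q_{k,K}$ for each hypothesis. Its uncertainty sets are

$$\mathcal P_k=\{P:\ \mathcal W(P,Q_{k,i})\le\theta_k,\ i=1,\dots,K\}. \tag{2}$$

For $K=1$ these are the sets of [12]. Larger $K$ models training data from several sources, and the associated robust optimization problems are tractable for fixed $K$ under standard convexity assumptions [24]. The *size* of an instance is its bit length, with $m$ in unary and the training points listed with multiplicity.

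We call an instance *polyhedral* if it comes with a finite set $Z\subset\mathbb Q^d$ and, for each $k$, linear equations whose solutions among the distributions on $Z$ are exactly $\mathcal P_k$. Our three-source instances are all polyhedral. For them, the one-observation problem is a linear program of polynomial size, and the exponential relaxation is a convex program of polynomial size.

We write $\mathrm{TV}$ for total variation distance, and $\mathrm{Poi}(\lambda)$ for the law of independent Poisson counts with mean vector $\lambda$.

### 2.1 Related Work

The square-root guarantee goes back to Le Cam [20] and Birgé [5]. Goldenshluger, Juditsky and Nemirovski [14] made it algorithmic, and remarked that the exact one-observation test does not easily extend to repeated observations. Xie, Gao and Xie [27] solve the one-observation Wasserstein problem for the sum of the errors and treat batches by majority vote. Moment-constrained sets are studied in [21]. For fixed convex sets and growing $m$, error exponents are known [6], and Vera-Sigüenza and Esposito [26] obtain finite-sample bounds and polynomial prefactors.

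Among structural results, the closest is due to Gül [16]. He gives convex sets on three points where one pair maximizes every Chernoff affinity, yet no Huber–Strassen pair exists. Theorem 3 excludes even approximate least favorability for all families up to exponential size. Numerical searches for least favorable priors [11, 2] work with a finite list of candidate distributions, and Theorem 3 shows how long that list may have to be.

Computational lower bounds are known for nonconvex hypotheses such as sparse principal components [4]. They are also known for robust classification of implicitly described distributions [7, 9], where cryptography and error-correcting codes play a role similar to theirs in Theorem 2. Here the hypotheses are convex and the whole sample space is listed in the input. We know of no earlier constant-gap hardness result in this setting.

Several ingredients are borrowed. We use Shamir's secret sharing [25], collision statistics [15], a mixture of Paninski's type [23], PCP theorems [17, 3, 10], and the Motzkin–Straus theorem [22]. Proposition 1 adapts the universality of three-way transportation polytopes, due to De Loera and Onn [8], and a graph embedding like that of Altschuler and Boix-Adserà [1]. The main new ingredient is the alternating construction of Section 4.

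## 3 Hardness of the Minimax Test

In Theorems 1–3, $c>0$ is an absolute constant and "instance" means a polyhedral three-source instance.

**Theorem 1** (Constant gap).

*(i) It is NP-hard to compute $R_m$ within additive error $c$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given an instance and $\lfloor(1+c)m\rfloor$ observations, has risk at most $R_m+c$ on every instance.*

Part (ii) covers every efficient procedure, whether or not it comes from a relaxation or certifies its own risk. It leaves open that good tests might be hard to find but easy to apply. The next theorem addresses this possibility.

**Theorem 2** (No succinct test). *Suppose that every instance has a test on $\lfloor(1+c)m\rfloor$ observations with risk at most $R_m+c$, computed by a randomized Boolean circuit of size polynomial in the size of the instance. Then any two disjoint languages in NP are separated by polynomial-size circuits. In particular $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, and factoring has polynomial-size circuits.*

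**Theorem 3** (Exponentially many LFDs). *There are instances of arbitrarily large size $N$ such that*

$$R_m(\mathcal F,\mathcal P_2)\le R_m(\mathcal P_1,\mathcal P_2)-c\qquad\text{for every }\mathcal F\subset\mathcal P_1\text{ with }|\mathcal F|\le\exp(N^c).$$

Thus a prior with at most $\exp(N^c)$ atoms in $\mathcal P_1$ has Bayes risk at most $R_m-c$, whatever it does on $\mathcal P_2$. Conversely, a fine net shows that $\exp(\mathrm{poly}(N))$ atoms suffice for any constant accuracy.

For a single ball we obtain a weaker gap, but with very few observations.

**Theorem 4** (One source). *Consider one-source instances with $d=1$ and $m=3$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $R_3$ within $\varepsilon$ in time polynomial in the size and $1/\varepsilon$.*

**Remark 1.** Since the instances are polyhedral, Theorems 1–3 also apply to moment-constrained sets on finite alphabets. Theorems 1(i) and 3 hold for the sum of the two errors as well: their proofs bound the sum from below and each error from above.

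## 4 Embedding Nonconvex Problems in Convex Ones

**Definition 1** (Boolean problem). A Boolean problem consists of nonempty polytopes $U_1,U_2\subset[0,1]^n$, given by linear inequalities, and affine maps $\nu_1,\nu_2:[0,1]^n\to\mathbb R_+^B$, where $B$ is finite. All coefficients are written in unary over a common denominator.

It represents the nonconvex problem of deciding $k$ from $Y\sim\mathrm{Poi}(\nu_k(u))$, where $u\in U_k\cap\{0,1\}^n$. We measure how far $u$ is from being Boolean by

$$\beta(u):=\frac1n\sum_{i=1}^n u_i(1-u_i).$$

**Theorem 5** (Embedding). *For every $\gamma\in(0,1)$ there are constants $r\in(0,1/2)$ and $c>0$, and a polynomial-time algorithm that turns a Boolean problem into a polyhedral three-source instance with the following properties. Let $m'=sm$ be an integer with $1\le s\le1+c$.*

*(a) $R_m\le r+c$.*

*(b) There are randomized polynomial-time maps $\mathrm{Sim}_1,\mathrm{Sim}_2$ from count vectors to $Z^{m'}$ such that*

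$$\mathrm{TV}(\mathrm{Sim}_1(y),\mathrm{Sim}_2(y))\le1-2r+c\quad\text{for every }y.$$

*If $u\in U_k\cap\{0,1\}^n$ and $Y\sim\mathrm{Poi}(s\nu_k(u))$, then $\mathrm{Sim}_k(Y)$ is within $c$ in total variation of a mixture of the laws $P^{\otimes m'}$, $P\in\mathcal P_k$.*

*(c) Every $P\in\mathcal P_k$ has a label $u(P)\in U_k$. For each test $t$ on count vectors there is a test on $m$ observations that errs with probability at most $r-20c$ under every $P\in\mathcal P_k$, $k=1,2$, satisfying at least one of these conditions:*

- *$\beta(u(P))>\gamma$;*
- *$t$ rejects $H_k$ with probability at most $1/4$ under $\mathrm{Poi}(\nu_k(u(P)))$.*

In words, an adversary who wants risk close to $r$ must use nearly Boolean labels. An adversary who uses Boolean labels can conceal everything about them except $Y$.

We first build the hypotheses in a Poisson model. Fix a large integer $a=a(\gamma)$ and set

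$$L=2^{7a},\qquad\rho=L^{-3},\qquad\eta=L^{-9},\qquad c=10\eta .$$

None of these depends on $n$. Let $J>a$ be the least integer with $2^{5J+1}\ge n$.

**Cells.** For $a\le j\le J$, *level* $j$ consists of $2^{6j}$ cells, each taking values in $\{0,1\}^j$.

**Blocks.** For $a\le j\le J$, *layer* $j$ consists of $2^{5j+6}$ blocks. A block has $2^{j-6}$ *parents* from level $j$ and, if $j<J$, has $2^j$ *children* from level $j+1$. The blocks of a layer partition the levels involved.

Identify $\{0,1\}^{j+1}$ additively with the field $\mathbb F_{2^{j+1}}$. Give the cells $i$ of a block distinct nonzero field elements $t_i$, and reserve one further nonzero element $t_*$. A *codeword* is a polynomial $f(t)=f_1t+\dots+f_{70}t^{70}$ over this field. It assigns the value $f(t_i)$ to a child $i$, and the first $j$ bits of $f(t_i)$ to a parent $i$. Its *secret* is the first bit of $f(t_*)$. We use two properties.

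- (P1) For a uniform codeword, the secret and the values of any 69 cells are independent and uniform. This follows from the invertibility of Vandermonde matrices.
- (P2) Two distinct codewords agree on at most 140 parents. Their difference is nonconstant, so it takes each of the two relevant field values at most 70 times.

**States.** Hypothesis $H_k$ *owns* the layers $j\equiv k\pmod 2$. Let $J_k\in\{J-1,J\}$ be its last layer. Each cell above level $a$ lies in exactly one block owned by $H_k$. A *state* of $H_k$ consists of:

- a point $u\in U_k$;
- a distribution on codewords for every block that $H_k$ owns;
- if $H_k$ does not own layer $a$, a distribution on values for every cell of level $a$.

We require that in block number $b$ of layer $J_k$, the secret equals 1 with probability $u_{1+(b\bmod n)}$. The states form a nonempty polytope $X_k$ of polynomial size. A state gives every cell $i$ a marginal distribution $\mu_i$.

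**Data.** Given a state of $H_k$, we observe three independent groups of Poisson points.

1. *Cell points.* A cell $i$ of level $j$ emits the symbol $(i,\sigma)$ with intensity $4^{-j}\mu_i(\sigma)$.
2. *Payload.* This is a draw from $\mathrm{Poi}(\nu_k(u))$.
3. *Votes.* List the numbers $\mu_i(\sigma)$ of level $a$ as $z_1,\dots,z_L$. There are $\mathrm{Poi}(\rho)$ independent votes. Each draws an index $l$ uniformly from $\{1,\dots,L\}$, and a variable $W$ equal to $-1$ with probability $2/3$ and to $2$ otherwise. Its *strength* is $V=5l-2+W$ with probability $z_l$, and $V=5l-2-W$ otherwise. The vote displays $V$ and names a hypothesis. It names the true one with probability $\frac12+\frac V{12L}$.

All intensities are affine in the state, so both hypotheses are convex.

**Intuition on the construction.** Call a distribution *pure* if it is a point mass.

(i) The votes are least informative when level $a$ is pure. The margin is constant, because that level has constant size.

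(ii) By (P2), nearly pure parents force nearly pure children. Each hypothesis is subject to this only in the layers it owns. However, the tester can estimate the purity of every level from collisions. If purity drops across a layer, the owner of that layer is refuted. To hide, the adversary must therefore carry purity all the way up to $u$.

(iii) A random pure state does hide. The tester sees many collisions in each level but only a few cells in each block. By (P1), it cannot tell which layers contain codewords.

It remains to pass from Poisson intensities to Wasserstein balls.

**Proposition 1** (Realization). *Fix $\eta>0$. For $k=1,2$, let $X_k=\{x\ge0:A_kx=b_k\}$ be nonempty and bounded, and let $\lambda_k$ be an affine map from $X_k$ to intensities on a common finite alphabet. Suppose that the coefficients, over a common denominator, and a bound on $\|x\|_1$ are given in unary. In polynomial time one can construct a polyhedral three-source instance with $\mathcal P_k=\{P_{k,x}:x\in X_k\}$ and the following property. For each integer $m'=sm$ with $1\le s\le2$, there are randomized polynomial-time maps, independent of $k$ and $x$, that take $P_{k,x}^{\otimes m'}$ to $\mathrm{Poi}(s\lambda_k(x))$ and back, each with total variation error at most $\eta$.*

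**Remark 2.** The construction has $r$ just below $1/2$, but this is not essential. Give each hypothesis one more symbol, which it alone emits, with constant intensity $h$. This multiplies every minimax risk in the Poisson model by $e^{-h}$. Proposition 1 allows any constant accuracy, so Theorems 1(i) and 3 persist, with a smaller $c$, at conventional risk levels such as $0.05$.

## 5 Conclusion

Convexity makes robust testing tractable up to a relaxation gap, and some gap is unavoidable. Closer to the minimax risk, convex problems contain nonconvex ones, and neither small families of LFDs nor small tests need exist. The results are worst-case, and our constant $c$ is extremely small. We have not tried to optimize it.

The constant gap is proved for three balls per hypothesis. For one ball, Theorem 4 excludes only a fully polynomial approximation scheme. Whether that case can be solved in polynomial time to every fixed accuracy remains open.

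## References

[1] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[2] A. Aradillas Fernández, J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye and L. Tan. Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925, 2025.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[4] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[5] L. Birgé. Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.*, 1984.

[6] F. Brandão, A. Harrow, J. Lee and Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*, 2020.

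[7] S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

[8] J. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 2006.

[9] A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

[10] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[11] G. Elliott, U. Müller and M. Watson. Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*, 2015.

[12] R. Gao, L. Xie, Y. Xie and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. *NeurIPS*, 2018.

[13] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[14] A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 2015.

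[15] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.

[16] G. Gül. A structural separation between Chernoff and convex-order optimality in robust testing. arXiv:2606.10977, 2026.

[17] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[18] P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[19] P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1973.

[20] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[21] A. Magesh, Z. Sun, V. Veeravalli and S. Zou. Robust multi-hypothesis testing with moment constrained uncertainty sets. arXiv:2210.12869, 2022.

[22] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[23] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

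[24] Y. Rychener, A. Esteban-Pérez, J. Morales and D. Kuhn. Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582, 2024.

[25] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[26] E. Vera-Sigüenza and A. R. Esposito. Finite sample bounds for composite hypothesis testing. arXiv:2608.28068, 2026.

[27] L. Xie, R. Gao and Y. Xie. Robust hypothesis testing with Wasserstein uncertainty sets. arXiv:2105.14348, 2021.

## A Proofs

Theorems 1–3 each use Theorem 5 with an absolute value of $\gamma$. Their statements only become weaker as $c$ decreases, so one constant serves for all three.

*Proof of Theorem 1.* For a 3-CNF formula $F$, define a polytope $U(F)$ with one coordinate in $[0,1]$ for each occurrence of a variable. Occurrences of the same variable must be equal, and the three literal values in each clause must sum to at least 1. The polytope contains $(\frac12,\dots,\frac12)$, and its Boolean points are the satisfying assignments.

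Round $u\in U(F)$ at $1/2$. In a violated clause each literal value $\ell$ is at most $1/2$, so the three terms $\ell(1-\ell)$ sum to at least $1/2$. Hence

$$\text{the rounded assignment violates at most a fraction }6\beta(u)\text{ of the clauses.} \tag{3}$$

By [17], it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/9$ of the clauses. Apply Theorem 5 with $\gamma=1/60$, $U_1=U(F)$, $U_2=\{0\}$ and $\nu_1=\nu_2=0$.

For a test on $m'$ observations, let $e_k$ be the probability that it rejects $H_k$ on $\mathrm{Sim}_k(0)$. By (b), $e_1+e_2\ge2r-c$. Moreover, if $U_k$ has a Boolean point, then $e_k$ exceeds the risk of the test by at most $c$.

If $F$ is satisfiable, these facts with $m'=m$ give $R_m\ge r-2c$. In the other case, (3) gives $\beta\ge1/54>\gamma$ on $U_1$. Then (c), with the constant test $t\equiv2$, gives $R_m\le r-20c$. This proves (i).

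Now take an algorithm as in (ii), with $m'=\lfloor(1+c)m\rfloor$. If $F$ is satisfiable, (a) gives $e_1\le r+3c$, and so $e_2\ge r-4c$. In the other case $e_2\le R_m+2c\le r-18c$. Running the algorithm $O(c^{-2})$ times on $\mathrm{Sim}_2(0)$ distinguishes the two cases with high probability. □

*Proof of Theorem 2.* We use PCPs of proximity [3, 10] in the following form. There is an absolute $\alpha>0$ such that every Boolean circuit $C$ has a 3-CNF formula $F(x,w)$ of polynomial size with two properties. If $C(x)=1$, then $F(x,\cdot)$ is satisfiable. If $x$ has relative Hamming distance at least $1/20$ from $C^{-1}(1)$, then every $w$ violates at least a fraction $\alpha$ of the clauses.

*Step 1: the instance.* Let $\mathcal L_1,\mathcal L_2$ be the strings of a given length in two disjoint NP languages. We may assume both are nonempty. Let $\mathrm{Enc}$ be a polynomial-time binary code of length $N$ and relative distance at least $1/3$.

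Consider a circuit whose input consists of copies of $x\in\{0,1\}^N$, filling at least half of the input, followed by a string $z$ and a witness. It checks that all copies equal $\mathrm{Enc}(z)$ and that the witness proves $z\in\mathcal L_k$. Apply the result above and identify the copies. We obtain a formula $F_k(x,w)$ that is satisfiable for $x\in\mathrm{Enc}(\mathcal L_k)$. If $x$ has distance at least $1/10$ from that set, every $w$ violates at least a fraction $\alpha$ of its clauses.

Form $U_k$ from $U(F_k)$ by appending coordinates for the variables $x_1,\dots,x_N$. Repeat coordinates evenly so that both polytopes have the same dimension and the appended group fills half of it. Let both payloads have intensities $Dx_1,\dots,Dx_N$, where $D=\lceil100\ln(8N)\rceil$. Apply Theorem 5 with $\gamma=\min(\alpha/13,1/160)$.

*Step 2: its risk.* Suppose $u\in U_k$ has $\beta(u)\le\gamma$. By (3), rounding violates at most a fraction $12\gamma<\alpha$ of the clauses. So the rounded string $\bar x$ has distance less than $1/10$ from $\mathrm{Enc}(\mathcal L_k)$.

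Threshold the payload counts at $D/2$ to obtain $\hat x$. By Bernstein's inequality, with probability at least $3/4$ all counts differ from their means by less than $D/4$. Then $\hat x$ and $\bar x$ differ only where $1/4<x_i<3/4$. These positions form a fraction at most $32\gamma/3\le1/15$. So $\hat x$ has distance less than $1/6$ from $\mathrm{Enc}(\mathcal L_k)$, which determines $k$. By (c), $R_m\le r-20c$.

*Step 3: separation.* The assumed circuit therefore has risk at most $r-19c$. Given $z$, draw $Y\sim\mathrm{Poi}(sD\,\mathrm{Enc}(z))$. Let $p_k(z)$ be the probability that the circuit outputs 2 on $\mathrm{Sim}_k(Y)$.

If $z\in\mathcal L_1$, then (b) gives $p_1(z)\le r-18c$. If $z\in\mathcal L_2$, it gives $p_2(z)\ge1-r+18c$, and hence

$$p_1(z)\ge p_2(z)-(1-2r+c)\ge r+17c .$$

Estimating $p_1(z)$ thus separates the languages. With polynomially many repetitions, some fixed choice of the random bits works for every $z\in\mathcal L_1\cup\mathcal L_2$. □

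*Proof of Theorem 3.* Let $q$ be large and $n=q^3$. Take $U_1=[0,1]^n$, $U_2=\{0\}$ and $\gamma=1/20$. Under $\nu_1(u)$, the symbols $(i,1)$ and $(i,0)$ have intensities $u_i/q^2$ and $(1-u_i)/q^2$. Under $\nu_2$, each has intensity $1/(2q^2)$.

If $u$ is uniform on $\{0,1\}^n$, the two payloads can be coupled to agree unless some index $i$ appears at least twice. That event has probability at most $nq^{-4}=1/q$. By (b), $R_m\ge r-2c$ once $q\ge1/c$.

Now let $|\mathcal F|\le e^{q/20}$, and round each label $u(P)$, $P\in\mathcal F$, to a Boolean vector $\bar u$. Let $t$ accept $H_1$ if, for one of these vectors, at most $q/4$ observed points $(i,\sigma)$ have $\sigma\ne\bar u_i$.

Under a label with $\beta(u)\le\gamma$, the count for its own rounding is Poisson with mean at most $2\gamma q=q/10$. Under $H_2$, each count is Poisson with mean $q/2$, so it is at most $q/4$ with probability at most $e^{-q/16}$. For large $q$, both errors of $t$ are therefore at most $1/4$. By (c), $R_m(\mathcal F,\mathcal P_2)\le r-20c$. The instance has size polynomial in $q$, and the theorem follows. □

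*Proof of Theorem 4.* Let $G$ be a $\Delta$-regular graph with $n$ vertices, edge set $E$ and clique number $\kappa$. Computing $\kappa$ is NP-hard, because independent set is NP-hard on cubic graphs [13]. By [22], the maximum of $\sum_{ij\in E}\alpha_i\alpha_j$ over probability vectors $\alpha$ is $(1-1/\kappa)/2$.

*Step 1: the instance.* Let $\pi_1<\dots<\pi_n$ be the first $n$ primes, and set

$$\delta=\frac1{100\pi_n^3},\qquad b=\frac1{30n^2\pi_n^2},\qquad\theta=\frac{b\delta}{100}.$$

Use symbols $x_i,y_i$ for each vertex and $e_{ij}$ for each edge, all with $Q_1$-mass $b$. Choose their $Q_2$-masses so that the ratios $Q_1/Q_2$ are respectively

$$\pi_i,\qquad(1-\delta)\pi_i,\qquad\frac{1+3\delta/2}{\pi_i\pi_j},$$

up to relative error $\delta/100$. This tolerance allows a common denominator of polynomial size. A symbol $o$ has mass $0.9$ under both distributions. Each distribution puts its remaining mass on a private symbol.

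Place the symbols at integers, with $|x_i-y_i|=1$ and all other distances at least $M$. Set $\theta_1=\theta$ and $\theta_2=\theta/M$.

*Step 2: reduction.* Clamp an observation to the range of the symbols, and round it randomly to one of the two neighboring symbols, preserving its mean. This fixes the symbols and does not increase the expected distance to any of them. So we may restrict both balls to distributions on the symbols.

For $\|\alpha\|_1\le\theta$, let $P_\alpha\in\mathcal P_1$ be obtained from $Q_1$ by moving the signed mass $\alpha_i$ from $x_i$ to $y_i$. Every member of the restricted first ball is within $\theta/M$ in total variation of some $P_\alpha$. Every member of the second is within $\theta/M$ of $Q_2$. Hence $R_3$ is within $3\theta/M$ of $R':=R_3(\{P_\alpha\},\{Q_2\})$.

*Step 3: the risk.* Consider triples without private symbols. If the factors involving $\delta$ are ignored, unique factorization shows that the likelihood ratio equals 1 in only two cases. One is $(o,o,o)$. The other consists of $e_{ij}$, one of $x_i,y_i$, and one of $x_j,y_j$. Every other log-ratio has absolute value at least $50\delta$, so those factors do not affect its sign.

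In the second case, the log-ratio with the factors restored is below $-\delta/4$ if both $y_i$ and $y_j$ occur, and above $\delta/4$ otherwise. Neither the tolerance in Step 1 nor the choice of $\alpha$ can change these signs. Thus $A=\{P_\alpha^{\otimes3}<Q_2^{\otimes3}\}$ does not depend on $\alpha$, and

$$P_\alpha^{\otimes3}(A)=Q_1^{\otimes3}(A)+6b\sum_{ij\in E}\big[(b+\alpha_i)(b+\alpha_j)-b^2\big].$$

This is nondecreasing in each $\alpha_i$. Its maximum is therefore $Q_1^{\otimes3}(A)+6b^2\Delta\theta+3b\theta^2(1-1/\kappa)$.

Accept $H_2$ on $A$ and $H_1$ elsewhere, except on $(o,o,o)$. That triple has probability $0.729$ under both hypotheses, so randomizing on it can equalize the two worst-case errors. The result is a likelihood ratio test for the maximizing pair, and is therefore minimax. It follows that

$$R'=C-\frac{3b\theta^2}{2\kappa},$$

where $C$ is computable in polynomial time. Take $\varepsilon=b\theta^2/(4n^2)$ and $M=\lceil3\theta/\varepsilon\rceil$. An $\varepsilon$-approximation of $R_3$ then determines $\kappa$. □

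*Proof of Theorem 5.* Put $\tau_j=2^{-j/2}$. Choose $a\ge30$ so large that

$$3\sum_{j\ge a}\tau_j\le\frac\gamma2,\qquad\sum_{j\ge a}2e^{-2^j/9}\le\eta,\qquad2^{6a}\gamma\ge10^5. \tag{4}$$

This is possible because $\eta=2^{-63a}$. The *impurity* of a distribution $\mu$ is $g(\mu)=1-\sum_\sigma\mu(\sigma)^2$, the probability that two independent draws differ. For a given state, let $g_j$ be the average of $g(\mu_i)$ over level $j$. Steps 1–4 take place in the Poisson model.

*Step 1: votes.* Define a test $T_0$ as follows. If there are one or two votes, it follows the strongest, breaking ties at random. Otherwise it tosses a fair coin. With $V,V'$ independent strengths, its error under either hypothesis is

$$\frac12-\frac{e^{-\rho}}{12L}\Big(\rho\,\mathbb EV+\frac{\rho^2}2\,\mathbb E\max(V,V')\Big).$$

Since $\mathbb EW=0$, the mean $\mathbb EV$ does not depend on the state. Also $\mathbb E\max(V,V')=\mathbb EV+\frac12\mathbb E|V-V'|$.

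Strengths with different indices $l,l'$ lie in disjoint intervals, so their mean distance is $5|l-l'|$ in every state. For equal indices, use $\mathbb E|W-W'|=4/3$ and $\mathbb E|W+W'|=16/9$. The mean distance is then $\frac43+\frac89z_l(1-z_l)$. Finally, $\sum_lz_l(1-z_l)=2^{6a}g_a$ and $\rho^2/L^3=\eta$. Hence the error of $T_0$ is exactly

$$r-\frac{e^{-\rho}}{54}\,\eta\,2^{6a}g_a, \tag{5}$$

for a constant $r\in(\frac12-\rho,\frac12)$ that depends only on $a$. This is always at most $r$. By (4), it is at most $r-300\eta$ when $g_a\ge\gamma/4$.

*Step 2: simulation.* Let $G_k$ be the law of the cell points and votes when every cell is pure with an independent uniform value, the votes favor $H_k$, and all intensities are multiplied by $s$.

Condition on the cell values. The cell points then have the same law under $G_1$ and $G_2$. On outcomes with at most two votes, $T_0$ is a likelihood ratio test. At $s=1$ its error is $r$, and three or more votes occur with probability at most $\rho^3/6=\eta/6$. Raising $s$ to at most $1+c$ adds a vote with probability at most $c\rho\le\eta$. Therefore

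$$\mathrm{TV}(G_1,G_2)\le1-2r+2\eta. \tag{6}$$

Now let $u\in U_k$ be Boolean, and form a random pure state of $H_k$. Give every owned block an independent uniform codeword, conditioned in layer $J_k$ on having the prescribed secret. Give any remaining cells independent uniform values.

To compare the resulting data with $G_k$, first draw the number of points emitted by each cell and the indices of the votes. Their law does not depend on the cell values. Call a cell *touched* if it emits a point or if the index of a vote refers to it. The rest of the data depends on the cell values only through the touched cells. By (P1), these values are independent and uniform, provided that no owned block has 70 touched cells.

The total intensity of a block in layer $j$ is at most $2^{-j}$, even with $s\le2$ and with all votes included when $j=a$. So the exceptional event has probability at most

$$\sum_{j\ge a}2^{5j+6}\,2^{-70j}\le2^{7-65a}\le\eta .$$

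Thus the mixture over random pure states is within $\eta$ of $G_k\otimes\mathrm{Poi}(s\nu_k(u))$.

*Step 3: impurities.* Take any state of $H_k$, and an owned block in layer $j$ with codeword distribution $w$. Every function of the codeword has impurity at most $g(w)$. This includes the children and the secret. By (P2), the average impurity of the parents is at least

$$g(w)\big(1-140\cdot2^{6-j}\big)\ge g(w)-\tau_j .$$

Averaging over blocks gives

$$g_{j+1}\le g_j+\tau_j\qquad\text{for every layer }j<J\text{ owned by }H_k. \tag{7}$$

Layer $J_k$ has at least $n$ blocks, so each coordinate $u_i$ is assigned to at least a fraction $1/(2n)$ of them. The corresponding secrets have impurity $2u_i(1-u_i)$. The same argument therefore gives

$$\beta(u)\le g_{J_k}+\tau_{J_k}. \tag{8}$$

At $s=1$, let $C_j$ count the cells of level $j$ that emit exactly two points, with different values. It is a sum of independent indicators with mean $M_jg_j$, where

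$$M_j=2^{6j}e^{-4^{-j}}\,4^{-2j}/2\ \ge\ 4^j/3 .$$

Set $\hat g_j=C_j/M_j$. Bernstein's inequality gives

$$\Pr(|\hat g_j-g_j|>\tau_j)\le2e^{-\tau_j^2M_j/3}\le2e^{-2^j/9}.$$

By (4), the event $\mathcal E$ that $|\hat g_j-g_j|\le\tau_j$ for all $j$ has probability at least $1-\eta$.

*Step 4: the test.* Given $t$, apply the first of these rules whose condition holds.

1. If $\hat g_{j+1}>\hat g_j+3\tau_j$ for some $j$, reject the owner of the first such layer $j$.
2. If $\hat g_a>\gamma/2$, apply $T_0$ to the votes.
3. Otherwise, apply $t$ to the payload.

Fix a state of $H_k$ and condition on cell points in $\mathcal E$. This does not change the law of the votes or of the payload.

By (7), rule 1 never rejects $H_k$. If rule 2 is used, then $g_a\ge\gamma/4$, so the error is at most $r-300\eta$. If rule 3 is used, then (8) and (4) give

$$\beta(u)\le\hat g_{J_k}+2\tau_{J_k}\le\hat g_a+3\sum_{j\ge a}\tau_j\le\gamma .$$

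For a state satisfying one of the conditions in (c), rule 3 therefore errs with probability at most $1/4\le r-300\eta$. Its total error is at most $r-299\eta$.

*Step 5: transfer.* Add slack variables to the state polytopes and apply Proposition 1. Label each distribution by the $u$-coordinates of a state that produces it. Composing the tests of Steps 1 and 4 with the map to Poisson counts increases their errors by at most $\eta$. This proves (a) and (c).

Define $\mathrm{Sim}_k(y)$ by drawing from $G_k$, appending $y$, and applying the map from counts to batches. The law $G_k$ can be sampled within $\eta$ in polynomial time. By (6), the two simulators are within $1-2r+4\eta$ of each other. By Step 2, the simulation error is at most $3\eta$. Since $c=10\eta$, this proves (b). □

*Proof of Proposition 1.*

*Step 1: a common linear system.* Clear the denominators of $A_k$ and $b_k$, and write $\lambda_k(x)=C_kx+d_k$. Choose a polynomially bounded multiple $S$ of the common denominator with $S\ge8\|x\|_1/\eta$ on both polytopes. For $y=(x^1,x^2,\xi)\ge0$, consider the equations

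$$A_kx^k=b_k,\qquad A_{3-k}x^{3-k}=0,\qquad\xi-SC_1x^1-SC_2x^2=Sd_k .$$

They have the form $Ey=e_k$, with polynomially bounded integer entries and with $E$ independent of $k$. Boundedness forces $x^{3-k}=0$. So the solutions correspond to points $x^k\in X_k$, with $\xi=S\lambda_k(x^k)$. Let $\bar y$ be a polynomial bound on $\|y\|_1$.

*Step 2: three families of marginal constraints.* For each variable $y_i$, take a cycle with edges $t=0,\dots,6\ell-1$, where $\ell=1+\max_i\sum_p|E_{pi}|$. Put its vertices alternately in classes $V_1$ and $V_2$. Edge $t$ has sign $(-1)^t$. Call edge 0 *light* and the other edges *heavy*.

A third class $V_3$ has one vertex for each row $p$ of $E$, and three more vertices $o_0,o_1,o_2$. We attach every cycle edge to one vertex of $V_3$. From cycle $i$, attach to row $p$ exactly $|E_{pi}|$ edges that have $t\equiv0\pmod3$ and the sign of $E_{pi}$. There are enough, since each sign occurs $\ell$ times in each residue class. Attach each remaining edge to $o_{t\bmod3}$. Every edge is now a *triple* in $V_1\times V_2\times V_3$.

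Let $M\ge2\bar y$ be a multiple of $S$, to be fixed below. Give edge $t$ of cycle $i$ the weight

$$w_{i,t}=(-1)^ty_i+M\,\mathbb 1\{t\ne0\}. \tag{9}$$

Apart from the terms $M$, the weights at a vertex sum to $0$ on $V_1\cup V_2\cup\{o_1,o_2\}$, to $(Ey)_p$ at row $p$, and to $-\sum_p(Ey)_p$ at $o_0$. So all nonnegative solutions of $Ey=e_k$ give nonnegative weights with the same integer vertex sums, which we call $n_k(v)$.

Conversely, suppose that $w\ge0$ has vertex sums $n_k$. The equations along each cycle force the form (9), with $y_i=w_{i,0}\ge0$. The row vertices then force $Ey=e_k$.

The total weight is $MH$ for both $k$, where $H$ is the number of heavy edges. Let $Q_{k,i}$ be the empirical distribution with $n_k(v)$ copies of each $v\in V_i$. Set $m=MH/S$.

*Step 3: geometry.* Join two vertices if they lie in a common triple. The only triangles of this graph are the triples. Indeed, a triangle contains a cycle edge $t$. If its third vertex were not attached to $t$, it would be attached to both $t-1$ and $t+1$. This is impossible, because they have different residues modulo 3.

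Let the integer $q$ be the number of vertices. Represent each vertex by a 0–1 vector with $6q^2+1$ ones: one coordinate for each incident edge of the graph, and the others private. Squared distances are $D=12q^2$ between adjacent vertices and $D+2$ between other pairs. Set $\theta_1=\theta_2=2q$.

Take $v_i\in V_i$, $i=1,2,3$, with centroid $z$ and with $h$ nonadjacent pairs. Then

$$\sum_i\|v_i-z\|^2=\frac{3D+2h}3,\qquad\max_i\|v_i-z\|^2\le\frac{3D+4h}9 .$$

For every $\omega\in\mathbb R^d$ we have $\sum_i\langle v_i-z,v_i-\omega\rangle=\sum_i\|v_i-z\|^2$. By Cauchy–Schwarz,

$$\sum_i\|v_i-\omega\|\ge\frac{3D+2h}{\sqrt{3D+4h}}\ge\sqrt{3D}=6q. \tag{10}$$

Equality requires $h=0$, and requires $\omega$ to lie on all three medians. So it holds exactly when $(v_1,v_2,v_3)$ is a triple and $\omega$ is its centroid.

Let $P\in\mathcal P_k$, and glue its three optimal couplings along $P$. The expectation of the left side of (10) is at most $6q$, so equality holds almost surely. Hence $P$ puts masses $w/(MH)$ on the centroids, for some $w\ge0$ with vertex sums $n_k$. Conversely, every such distribution belongs to $\mathcal P_k$, since a centroid is at distance $2q$ from each of its three vertices.

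The private coordinates make the centroids distinct, and we let $Z$ be the set of them. The instance is thus polyhedral, and $\mathcal P_k$ is parametrized by $X_k$.

*Step 4: statistical equivalence.* A batch of $m'=sm$ observations can be generated by drawing the counts of the light edges, filling the batch with independent heavy edges, and shuffling. The light edge of $y_i$ has expected count $sy_i/S$. We make three changes to this procedure.

First, draw the heavy edges uniformly. Their true conditional probabilities are within a factor $1\pm4\bar y/M$ of uniform. The Kullback–Leibler divergence for the whole batch is therefore at most $m'(4\bar y/M)^2\le32H\bar y^2/M$.

Second, replace the light counts by independent Poisson counts with the same means. An observation is light with probability at most $\bar y/(MH)$. By the standard Poisson coupling, the cost in total variation is at most $m'(\bar y/(MH))^2\le2\bar y^2/M$. If the counts total more than $m'$, output a fixed batch.

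Third, set the counts for the variables $x^1,x^2$ to zero. This costs at most $2\|x\|_1/S\le\eta/4$.

Neither $H$ nor $\bar y$ depends on $M$. Using Pinsker's inequality for the first change, a polynomially large $M$ makes each of the first two costs at most $\eta/4$.

The modified procedure depends on $k$ and $x$ only through the counts for $\xi$, which have law $\mathrm{Poi}(s\lambda_k(x))$. It is the required map from counts to batches, with $\eta/4$ left for implementing its uniform choices by random bits. The map in the other direction counts the light edges of $\xi$. All parts of the construction have polynomial size. □
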